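# Deterministic Query Lower Bounds for Perfect Cake Cutting with Extra Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the query complexity of perfect cake cutting when a protocol may use more than the minimum number of cuts. For any fixed number $n\ge 3$ of additive players and any constant $C$, a deterministic Robertson-Webb protocol needs $2^{\Omega((\log 1/\epsilon)^{1/(C+2)})}$ queries to compute an $\epsilon$-perfect allocation with at most $C$ cuts. A deterministic protocol that makes polylogarithmically many queries needs $\Omega(n^2\log\log 1/\epsilon)$ cuts as $\epsilon\to0$. It follows that no moving knife protocol, as formalized by Brânzei and Nisan, computes perfect allocations for three or more players with any constant number of cuts.

## 1 Introduction

In the cake cutting problem [Ste48], an interval is divided among $n$ players who value its parts differently. An allocation is *perfect* if every player values every piece at $1/n$. Perfect allocations always exist with $n(n-1)$ cuts [Alo87]. For two players, Austin's moving knife procedure finds one with two cuts [Aus82]. Whether a similar procedure exists for three players is a long-standing question (see [BTZ95, BN17]).

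Brânzei and Nisan [BN17] proposed to approach this question through query complexity. They formalized moving knife protocols and simulated them, within error $\epsilon$, by $O(\log\frac1\epsilon)$ queries in the Robertson-Webb (RW) model. They then conjectured lower bounds of $\Omega(1/\epsilon)$ for two problems: connected envy-free allocations among four players, and perfect allocations among three players with the minimum number of cuts.

The envy-free conjecture was refuted by Hollender and Rubinstein [HR23]. Polylogarithmically many queries suffice even for five players [FHLT26, MS26], while polynomially many are needed from seven players on [MS26].

For perfect allocations there is a further obstacle. Moving knife procedures often make more cuts than necessary; the four player procedure of [BTZ97] makes up to eleven. To exclude all of them, a lower bound must hold for *every* constant number of cuts. Accordingly, in their work on communication complexity, Brânzei and Nisan [BN19] list perfect allocation among $n\ge3$ players, with any bounded number of cuts, as their first candidate for a hard problem.

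Extra cuts do help. Alon and Graur [AG21] give an efficient algorithm with $O(\log\frac1\epsilon)$ cuts for fixed $n$, and Aziz [Azi26] adapts it to RW queries. The best lower bound we know of that allows arbitrary extra cuts is $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$, due to Procaccia and Wang [PW17]. This is below the cost of simulating a single moving knife.

Stronger hardness results concern other regimes. The polynomial query lower bound for consensus halving among three players [DFH21] uses non-additive valuations and the minimum number of cuts. The PPA-hardness results for additive valuations (e.g. [FHSZ20]) use a growing number of players and few extra cuts.

### 1.1 Our Contribution

Our main contribution is a tradeoff between cuts and queries for deterministic protocols. It applies to a task much weaker than perfect division: finding *one* piece, neither negligible nor nearly the whole cake, whose value three players agree on within $\epsilon$. If a deterministic protocol does this with $C$ cuts and $Q$ queries, then

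$$\log\frac1\epsilon\ \le\ \left(O\Big(1+\frac{\log Q}{C}\Big)\right)^{C+2}.$$

The hard instances are additive, with piecewise constant densities in $[1/2,3/2]$.

Thus, for $n\ge3$, no constant number of cuts allows a deterministic protocol to find $\epsilon$-perfect allocations with polylogarithmically many queries. Such a protocol needs $\Omega(n^2\log\log\frac1\epsilon)$ cuts as $\epsilon\to 0$. This exceeds the number needed for existence by a factor of order $\log\log\frac1\epsilon$. The corresponding bound for consensus halving is $\Omega(n\log\log\frac1\epsilon)$. Table 1 compares our bounds with earlier ones.

| Players | Cuts | Upper bound | Lower bound |
|---|---|---|---|
| $n=2$ | $2$ | $O(\log\epsilon^{-1})$ [BN17] | $\Omega(\log\epsilon^{-1})$ [BN17] |
| $n\ge3$ | any constant $C\ge n(n-1)$ | $O(1/\epsilon)$ [BN17] | $2^{\Omega((\log\epsilon^{-1})^{1/(C+2)})}$ (∗) |
| $n\ge3$ | $n(n-1)+o(\log\log\epsilon^{-1})$ | $O(1/\epsilon)$ [BN17] | $(\log\epsilon^{-1})^{\omega(1)}$ (∗) |
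| $n\ge3$ | $O(\log\epsilon^{-1})$ | $\mathrm{polylog}(\epsilon^{-1})$ [AG21, Azi26] | $\Omega\big(\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}\big)$ [PW17] |

*Table 1: Deterministic query bounds for $\epsilon$-perfect allocations, with $n$ fixed. Entries marked (∗) are proved here.*

Our second contribution follows from the first. In the moving knife model of [BN17], Austin's procedure has no analogue for three or more players, whatever constant number of cuts is allowed.

Like the lower bounds of [Str08, PW17, BN17], ours uses an adaptive adversary. With extra cuts the solutions form large families, so the adversary cannot simply hide a single solution. Instead it keeps *all* short signed sums of the revealed values away from zero. The key step is a recursion in which the adversary, halfway through, restarts itself on the unexplored part of the cake.

We encode a planar curve in additive valuations so that Cut queries can be answered locally. An encoding of this kind is also used in [MS26] for connected envy-freeness.

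## 2 Model

The cake is $[0,1]$. Each player $i\in\{1,\dots,n\}$ has a value density $v_i\ge0$ of total mass $1$. We write $V_i(A)=\int_A v_i$ and $F_i(x)=V_i([0,x])$. An instance is *regular* if all densities are piecewise constant with values in $[1/2,3/2]$.

A *piece* is a finite union of intervals; we ignore sets of measure zero. The *cuts* of a piece are its boundary points in $(0,1)$, and the cuts of a partition are those of its pieces. We write $|A|$ for the length of a piece and $|y|$ for the Euclidean norm of a vector. Logarithms are in base $2$.

### 2.1 Fairness Notions

A partition $(A_1,\dots,A_k)$ of the cake is an *$(\epsilon,k)$-measure splitting* if $|V_i(A_j)-1/k|\le\epsilon$ for all $i,j$. For $k=n$ this is an *$\epsilon$-perfect allocation*, and for $k=2$ it is *consensus halving*. We also use a weaker notion.

**Definition 1.** Let $0<w\le1/2$. A piece $A$ is *$(\epsilon,w)$-agreed* if $w\le V_i(A)\le1-w$ and $|V_i(A)-V_j(A)|\le\epsilon$ for all players $i,j$.

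### 2.2 Query Complexity

A protocol learns about the valuations through two kinds of queries [RW98, WS07]:

- $\mathit{Cut}_i(\alpha)$ returns a point $y$ with $F_i(y)=\alpha$.
- $\mathit{Eval}_i(y)$ returns $F_i(y)$.

We allow evaluations and output cuts at arbitrary points. This is the stronger model called $RW^+$ in [BN17], so our lower bounds also hold in the standard one. All protocols in this paper are deterministic, and they only have to work on regular instances.

## 3 Avoiding Sums

Suppose player 1 is uniform, and consider the closed planar curve $\gamma=(F_2-F_1,\ F_3-F_1)$. For a piece $A$, let $\gamma(A)$ be the sum of $\gamma(y)-\gamma(x)$ over the intervals $[x,y]$ of $A$. The three players agree on $A$ exactly when $\gamma(A)=0$.

The adversary therefore has to reveal a Lipschitz curve, one point at a time, while keeping short signed sums of its values away from zero. We first treat sums without signs. The proofs for this section are in Appendix A.

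**Definition 2 (Avoidance game).** The game is given by integers $c\ge1$ and $s\ge0$, a metric space $(X,d)$, a finite *target set* $T\subset\mathbb R^2$, an *amplitude* $a>0$ and a *Lipschitz bound* $\lambda>0$.

An opponent presents at most $2^s$ distinct points of $X$, adaptively and one at a time. Each point $x$ comes with a vector $b(x)\in\mathbb R^2$, and $b$ must be $\lambda$-Lipschitz on the presented points. The *hider* immediately answers with a vector $p(x)\in\mathbb R^2$.

A strategy of the hider has *distortion* $\Lambda$ if the following always hold on the points presented so far:

- **(H1)** $|p(x)|\le a$.
- **(H2)** $p$ is $\Lambda\lambda$-Lipschitz.
- **(H3)** $\big|\sum_{i=1}^c(b+p)(x_i)-t\big|\ge a/\Lambda$ for all $t\in T$ and all $x_1,\dots,x_c$, with repetitions allowed.

**Lemma 1.** *Let $M\ge1$ and $G$ be integers with $|T|\,2^{cs}\le M$ and $G\ge25c^2M$. Then the hider has a strategy with distortion*

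$$\Lambda(c,s)=G^{\,2\binom{s+c}{c}-1}.$$

For constant $c$ and $|T|$, the logarithm of the distortion can thus be polynomial in $s$, although the game lasts $2^s$ rounds. The case $c=1$ gives a weak form of the query lower bound for Brouwer fixed points [HPV89].

The strategy is recursive. After half of the rounds, the hider picks a direction that does not lead from any sum of old values to a target. Near each old point, it pushes the values steeply in that direction. This handles sums whose points are all close to old points. A fresh copy of the strategy handles sums whose points are all far from the old ones.

In a mixed sum, the points very close to old points act as constants. Such a sum has effectively fewer than $c$ terms, and a strategy for a smaller $c$ handles it.

The choice of direction needs two dimensions. With two players the curve is one-dimensional, and binary search succeeds.

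The next lemma adds the signs.

**Lemma 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $C,s\ge1$ be integers and $0<w\le1/2$. There are an integer $\Gamma\ge8C/w$ with*

$$\log\Gamma\le\big(\kappa_0(1+s/C)\big)^{C+2}\log(1/w)$$

*and a rule that assigns values $\gamma(x)\in\mathbb R^2$ online to at most $2^s$ adaptively presented points of $(0,1)$, such that, with $\gamma(0)=\gamma(1)=0$:*

- **(a)** *$|\gamma|\le1$ and $\gamma$ is $\Gamma$-Lipschitz on the presented points together with $0$ and $1$.*
- **(b)** *$|\gamma(A)|\ge1/\Gamma$ for every piece $A$ with $w\le|A|\le1-w$ that has at most $C$ cuts, all at presented points.*

## 4 Perfect Allocations

Our main result is the following tradeoff. In this section $\kappa$ is a sufficiently large absolute constant, and $C,Q\ge1$ are integers.

**Theorem 4.1.** *Let $n\ge3$. Suppose that on every regular instance, a deterministic protocol makes at most $Q$ queries and outputs an $(\epsilon,w)$-agreed piece with at most $C$ cuts. Then*

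$$\log\frac1\epsilon\le\left(\kappa\Big(1+\frac{\log Q}{C}\Big)\right)^{C+2}\log\frac1w .$$

For splittings, the cuts must be paid for separately by every piece and every triple of players.

**Theorem 4.2.** *Let $n\ge3$, $k\ge2$ and $g=\lfloor n/3\rfloor$. Suppose that on every regular instance, a deterministic protocol makes at most $Q$ queries and outputs an $(\epsilon,k)$-measure splitting with at most $kgC/2$ cuts. Then*

$$\log\frac1{n\epsilon}\le\left(\kappa\Big(1+\frac{\log Q}{C}\Big)\right)^{C+2}\log k .\tag{1}$$

Both theorems use the same adversary. Fix an integer $g$ with $1\le g\le n/3$. Divide the cake into *regions* $J_i=[\frac{i-1}g,\frac ig]$, and define the densities

$$u_i=1+\tfrac14\big(\mathbf 1_{J_i}-\tfrac1g\big),\qquad i=1,\dots,g.$$

They take values in $[3/4,5/4]$, and their average is the uniform density.

Let $s=\lceil\log(5Q+C)\rceil$, and let $\Gamma$ be given by Lemma 2 for $C$, $s$ and $w/2$. Since $s\le\log Q+4C$,

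$$\log\Gamma\le\left(5\kappa_0\Big(1+\frac{\log Q}{C}\Big)\right)^{C+2}\log\frac2w .\tag{2}$$

**Lemma 3.** *An adversary can answer $Q$ queries so that the answers are always consistent with a regular instance in which $v_{3j-2}=u_j$ for all $j\le g$.*

*Moreover, suppose a piece $A$ and a region $J_i$ are named afterwards, where $A$ has at most $C$ cuts in the interior of $J_i$ and $w\le g|A\cap J_i|\le1-w$. Then the instance can be chosen so that two players' values for $A$ differ by more than $1/(g\Gamma^4)$.*

*Proof.* Let $m=2C\Gamma^2$ and $N=gm$, and call the multiples of $1/N$ *grid points*. In each region $J_i$, rescaled to $[0,1]$, run a separate copy of the rule of Lemma 2. Only grid points will be presented.

At any time, let $\gamma_i$ be the curve that linearly interpolates the values assigned so far in $J_i$ and vanishes outside the interior of $J_i$. By (a), $|\gamma_i|\le1$ and $\gamma_i$ is $g\Gamma$-Lipschitz. Let $U_i(x)=\int_0^xu_i$, and define the *current instance* by

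$$F_{3i-2}=U_i,\qquad (F_{3i-1},F_{3i})=(U_i,U_i)+\frac{\gamma_i}{2N}.$$

Any remaining players are uniform. The perturbation has slope at most $g\Gamma/(2N)\le1/4$, so the current instance is regular.

Only queries to a player $3i-1$ or $3i$ need attention. For $\mathit{Eval}$, let $y$ be the queried point. For $\mathit{Cut}(\alpha)$, let $y=U_i^{-1}(\alpha)$. The player's cumulative function is within $1/(2N)$ of $U_i$, whose slope is at least $3/4$. Hence the unique answer to a Cut query lies within $1/N$ of $y$.

Present to copy $i$ every new grid point in the interior of $J_i$ that is within $2/N$ of $y$. There are at most five. This fixes $\gamma_i$ permanently at all points within $1/N$ of $y$. Now answer according to the current instance. The answer remains correct in all later instances.

Finally, suppose $A$ and $J_i$ are named. Rescale $J_i$ to $[0,1]$ and round the cuts of $A\cap J_i$ to the nearest grid points. This gives a piece $A'$ with at most $C$ cuts. Present those cuts that are new, bringing the total for this copy to at most $5Q+C\le2^s$ points. Take the resulting instance.

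Rounding changes the rescaled length by at most $C/m\le w/2$, so (b) gives $|\gamma_i(A')|\ge1/\Gamma$. It changes $\gamma_i(A)$ by at most $C\Gamma/m=1/(2\Gamma)$. Hence $|\gamma_i(A)|\ge1/(2\Gamma)$, and some coordinate of $\gamma_i(A)$ has absolute value at least $1/(3\Gamma)$. The corresponding player's value for $A$ differs from that of player $3i-2$ by at least

$$\frac1{6N\Gamma}=\frac1{12gC\Gamma^3}>\frac1{g\Gamma^4}.\qquad\square$$

*Proof (of Theorem 4.1).* Run the protocol against the adversary with $g=1$, so that player 1 is uniform. The answers are consistent with a regular instance. The protocol therefore stops within $Q$ queries and outputs a piece $A$ with at most $C$ cuts and $w\le|A|\le1-w$.

It gives the same output on the instance that Lemma 3 provides for $A$. Thus $\epsilon>\Gamma^{-4}$, and (2) gives the claim. $\square$

*Proof (of Theorem 4.2).* If $\epsilon>1/(18gk)$, the left side of (1) is at most $\log(6k)\le4\log k$, and (1) holds. So assume $\epsilon\le1/(18gk)$, and run the protocol against the adversary with $w=1/(2k)$.

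Each cut of the output bounds two pieces and lies in the interior of at most one region. Hence some piece $A$ has at most $C$ cuts in the interior of some region $J_i$.

Each player with density $u_j$ values $A$ within $\epsilon$ of $1/k$. Averaging over $j$ shows that $|A|$ is also within $\epsilon$ of $1/k$. Moreover,

$$V_{3i-2}(A)-|A|=\tfrac14\big(|A\cap J_i|-|A|/g\big).$$

It follows that $g|A\cap J_i|$ is within $9g\epsilon\le1/(2k)$ of $1/k$, so it lies in $[w,1-w]$.

Any two players' values for $A$ must differ by at most $2\epsilon$, so Lemma 3 gives $2\epsilon>1/(g\Gamma^4)$. Therefore $1/(n\epsilon)\le\Gamma^4$, and (2) implies (1). $\square$

We now derive the bounds in Table 1, which correspond to $k=n$.

**Corollary 1.** *For fixed $n\ge3$, $k\ge2$ and $C$, deterministically computing an $(\epsilon,k)$-measure splitting with at most $C$ cuts requires $2^{\Omega((\log1/\epsilon)^{1/(C+2)})}$ queries.*

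*Proof.* Since $C\le kgC/2$, Theorem 4.2 applies. Solve (1) for $\log Q$. $\square$

**Corollary 2.** *For every $E\ge1$ there is $\eta>0$ such that the following holds for all $n\ge3$, $k\ge2$ and all $\epsilon$ small enough in terms of $n,k,E$. A deterministic protocol that computes $(\epsilon,k)$-measure splittings with at most $(\log\frac1\epsilon)^E$ queries makes more than $\eta\,nk\log\log\frac1\epsilon$ cuts on some regular instance.*

*Proof.* Choose $\theta>0$ with $\theta\log(\kappa(1+E/\theta))\le1/2$. Let $\ell=\log\log\frac1\epsilon$ and $C=\lceil\theta\ell\rceil$, so that $(\log Q)/C\le E/\theta$.

If the protocol always made at most $kgC/2$ cuts, taking logarithms in (1) would give $\ell-O(1)\le\ell/2+O(1)$, with constants depending on $n,k,E$. This fails for small $\epsilon$. Since $g\ge n/5$, we can take $\eta=\theta/10$. $\square$

## 5 Moving Knife Protocols

We use the formalization of [BN17]. A *moving knife step* has a constant number of knives and real-valued triggers. Their values depend in a Lipschitz way on one time parameter, and each can be determined with a bounded number of queries. The step ends at a zero of a trigger that changes sign.

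An *RW moving knife protocol* performs a bounded number of such steps and ordinary queries. It is required to be robust, meaning that approximate outcomes of the steps lead to an approximately fair output. The constants involved do not depend on the instance. We need the following result about this class.

**Theorem 5.1 ([BN17, Theorem 7.1]).** *Let the densities be bounded above and below by positive constants. Suppose an RW moving knife protocol with a bounded number of steps computes perfect allocations with at most a constant number $C$ of cuts. Then for every $\epsilon>0$, some deterministic RW protocol computes $\epsilon$-perfect allocations with at most $C$ cuts and $O(\log\frac1\epsilon)$ queries.*

**Theorem 5.2.** *Let $n\ge3$ and let $C$ be any constant. No RW moving knife protocol with a bounded number of steps computes perfect allocations among $n$ players with at most $C$ cuts, even if all densities lie in $[1/2,3/2]$.*

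*Proof.* The simulation given by Theorem 5.1 would contradict Corollary 1 with $k=n$. $\square$

Austin's procedure belongs to this class [BN17], so in this model two is the largest number of players for which perfect division is possible. The argument also excludes any richer class of continuous procedures that has a deterministic simulation with polylogarithmically many queries and a constant number of cuts.

## 6 Discussion

We do not prove an upper bound matching our tradeoff. For the minimum number of cuts, our bound is superpolylogarithmic but falls short of the $\Omega(1/\epsilon)$ conjectured in [BN17].

The adversary shapes the valuations around the points that were actually queried, so the proof gives no bound for randomized protocols. It would be interesting to know whether randomization allows a constant number of cuts with polylogarithmically many queries. Our argument also does not extend to the communication model of [BN19].

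## A Avoiding Sums

### A.1 Unsigned Sums

**Lemma 1** (restated). *If $M\ge1$, $|T|\,2^{cs}\le M$ and $G\ge25c^2M$, the hider has a strategy with distortion $\Lambda(c,s)=G^{2\binom{s+c}c-1}$.*

*Proof.* Fix $M$ and $G$. We use induction on $s$, for all admissible choices of the other parameters at once. Dividing all vectors by $a$ and replacing $d$ by $\lambda d/a$, we may assume $a=\lambda=1$. Write $\gamma=b+p$.

If $s=0$, there is one point and $\Lambda(c,0)=G$. Condition (H3) forbids at most $M$ discs of radius at most $1/G$. Since $M<G^2$, their total area is less than that of the unit disc, so a valid answer exists.

Now let $s\ge1$. For $j=1,\dots,c$ put $\Lambda_j=\Lambda(j,s-1)$, and set

$$K=2M(c+1),\qquad a_1=\frac1G,\qquad a_{j+1}=\frac{a_j}{G\Lambda_j},\qquad\alpha=a_c .$$

Since $K\le4cM$, we have $G\ge6Kc+1$. Write $\Lambda=\Lambda(c,s)$. The identity $\sum_{j=0}^c\binom{s-1+j}j=\binom{s+c}c$ gives

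$$\Lambda=G^{c+1}\prod_{j=1}^c\Lambda_j,\qquad\text{and hence}\qquad\frac\alpha{\Lambda_c}=\frac G\Lambda .\tag{3}$$

**First half.** Answer the first $2^{s-1}$ points with the strategy for $(c,s-1)$, using targets $T$, amplitude $\alpha$ and Lipschitz bound $1$. By (3), conditions (H1)–(H3) hold during this half.

Call these points *old* and all later points *new*. For $x\in X$, let $o(x)$ be a nearest old point and let $r(x)=d(x,o(x))$. The function $r$ is $1$-Lipschitz.

**A safe direction.** Consider the vectors $e=\sum_{i=1}^c\gamma(o_i)-t$, where the $o_i$ are old and $t\in T$. There are at most $M$ of them, and each has norm at least $\alpha/\Lambda_c$.

The lines they span divide the half circle of directions into at most $M$ arcs. So some unit vector $u$ makes an angle of at least $\pi/(2M)$ with each line. Since $\sin(\pi/(2M))\ge1/M$, every such $e$ and every $z\ge0$ satisfy

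$$|e+zu|\ \ge\ \frac{\max\{|e|,z\}}M\ \ge\ \frac{|e|+z}{2M}.\tag{4}$$

**Auxiliary functions.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [McS34]. Extend each coordinate of $p$ from the old points to $X$ in this way. Project the result onto the disc of radius $\alpha$, and multiply it by $\max\{0,1-r/\alpha\}$. Call the resulting function $q$.

Then $q=p$ on the old points, $|q|\le\alpha$, and $q=0$ wherever $r\ge\alpha$. Its Lipschitz constant is at most $\sqrt2\Lambda_c+1\le D$, where $D=3\Lambda_c$. Also define

$$\varphi=\min\{Dr,\alpha\},\qquad\psi=\min\{r,2a_1\},\qquad\tau=\varphi+\psi,$$

$$\chi_j=\min\{1,\max\{0,\ r/a_j-1\}\}\qquad(j=1,\dots,c).$$

Note that $a_j\chi_j\le r$, and that $\chi_j=1$ wherever $r\ge2a_j$.

**Second half.** Start $c$ auxiliary games, each played with the strategy given by induction. Game $j$ has parameters $(j,s-1)$, amplitude $a_j$ and Lipschitz bound $\lambda_j$, where $\lambda_1=K+1$ and $\lambda_{j+1}=3\Lambda_j\lambda_j$. Its target set is

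$$T_j=\Big\{t-\sum_{i=1}^{c-j}\gamma(o_i)\ :\ t\in T,\ o_1,\dots,o_{c-j}\text{ old}\Big\}.$$

This set is admissible, since $|T_j|\,2^{j(s-1)}\le|T|\,2^{c(s-1)}\le M$.

When a new point $x$ arrives, set $b_1(x)=b(x)+K(\alpha+\psi(x))u$. For $j=1,\dots,c$ in turn, present $x$ with the vector $b_j(x)$ in game $j$. Let $p_j(x)$ be the answer, and set $b_{j+1}(x)=b_j(x)+\chi_j(x)p_j(x)$. The answer in the original game is

$$p(x)=q(x)+K\tau(x)\,u+\sum_{j=1}^c\chi_j(x)p_j(x).\tag{5}$$

Formula (5) also holds at old points, where $\tau=0$ and we read $\chi_jp_j$ as $0$.

We check that the auxiliary games are legal. The function $b_1$ is $\lambda_1$-Lipschitz. Suppose $b_j$ is $\lambda_j$-Lipschitz on the new points. Then $\chi_jp_j$ is $(\Lambda_j\lambda_j+1)$-Lipschitz on them, because $|p_j|\le a_j$ and $\chi_j$ is $(1/a_j)$-Lipschitz. The same bound holds between a new point and an old one, because $|\chi_jp_j|\le r$. Since $\Lambda_j\lambda_j+1\le\lambda_{j+1}-\lambda_j$, the function $b_{j+1}$ is $\lambda_{j+1}$-Lipschitz.

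**Conditions (H1) and (H2).** From (5),

$$|p|\le\alpha+K(\alpha+2a_1)+2a_1\le(3K+3)/G\le1.$$

The Lipschitz constant of $p$ is at most

$$D+K(D+1)+\lambda_{c+1}-\lambda_1\ \le\ 2(K+1)\,3^c\prod_{j=1}^c\Lambda_j\ \le\ \Lambda .$$

**Condition (H3).** Every presented point $x$ satisfies

$$|b(x)-b(o(x))|\le r(x),\qquad|q(x)-q(o(x))|\le2\varphi(x),\qquad\sum_j|\chi_j(x)p_j(x)|\le c\,r(x).$$

If $r(x)\le2a_1$, then $r(x)=\psi(x)$, and so

$$\big|\gamma(x)-\gamma(o(x))-K\tau(x)u\big|\le(c+1)\,\tau(x).\tag{6}$$

Fix presented points $x_1,\dots,x_c$ and a target $t\in T$, and let $\Delta=|\sum_i\gamma(x_i)-t|$. Let $m_j$ be the number of indices $i$ with $r(x_i)\ge2a_j$. Then $m_1\le\dots\le m_c\le c$.

*Case 1: $m_1=0$.* Let $e=\sum_i\gamma(o(x_i))-t$ and $W=\sum_i\tau(x_i)$. By (6), (4) and (3),

$$\Delta\ge|e+KWu|-(c+1)W\ge\frac{|e|+KW}{2M}-(c+1)W=\frac{|e|}{2M}\ge\frac G{2M\Lambda}\ge\frac1\Lambda .$$

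*Case 2: $m_1\ge1$.* Let $j\ge1$ be the least index such that $j=c$ or $m_{j+1}\le j$. Then $m_j\ge j$, by the case assumption if $j=1$ and by minimality otherwise. Hence $m_j=j$, and also $m_{j+1}=j$ if $j<c$. After reordering, $r(x_i)\ge2a_j$ for $i\le j$, and $r(x_i)<2a_{j+1}$ for $i>j$.

The points $x_1,\dots,x_j$ are new. At each of them $q=0$, $\varphi=\alpha$ and $\chi_j=1$, so

$$\gamma(x_i)=(b_j+p_j)(x_i)+\sum_{h>j}\chi_h(x_i)p_h(x_i).\tag{7}$$

If $j=c$, then (H3) for game $c$ gives $\Delta\ge\alpha/\Lambda_c\ge1/\Lambda$.

Suppose $j<c$. The last sum in (7) has norm at most $2a_{j+1}$. For $i>j$ we have $\tau(x_i)\le3a_{j+1}$, so (6) gives

$$|\gamma(x_i)-\gamma(o(x_i))|\le3(K+c+1)a_{j+1}\le6Ka_{j+1}.$$

The vector $t-\sum_{i>j}\gamma(o(x_i))$ belongs to $T_j$. By (H3) for game $j$,

$$\Delta\ge\frac{a_j}{\Lambda_j}-6Kc\,a_{j+1}=(G-6Kc)\,a_{j+1}\ge\alpha\ge\frac1\Lambda .\qquad\square$$

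### A.2 Signed Sums

We prove Lemma 2 by adding perturbations of rapidly decreasing size. Each one handles a single assignment of signs to well separated points.

*Proof (of Lemma 2).* Set

$$M=2^{Cs},\qquad G=25C^2M,\qquad\Lambda=G^{2\binom{s+C}C},\qquad B=4C\Lambda .$$

By Lemma 1, for each $c\le C$ the hider can achieve distortion $\Lambda$ with parameters $(c,s)$ and $T=\{0\}$.

**Sign vectors.** We use a standard universal family [KS73]. Let $P=2C(s+2)4^C$. There exist $P$ vectors in $\{-1,1\}^{2^{s+1}}$ such that every assignment of signs to at most $2C$ coordinates agrees with one of them.

Indeed, there are at most $2^{2C(s+2)}$ nonempty assignments. A family of $P$ independent uniform vectors misses a given one with probability at most $(1-4^{-C})^P\le e^{-2C(s+2)}$. A union bound gives the claim. Fix such a family.

**Parameters.** Let $R=PC$, and define

$$\Gamma_0=8C^2\lceil1/w\rceil,\qquad\Gamma_h=\Gamma_{h-1}^3B^{R+1},\qquad\delta_h=\Gamma_{h-1}^{-3},\qquad\Gamma=\Gamma_{C+2}.$$

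Then

$$\log\Gamma\le3^{C+2}\big(\log\Gamma_0+(R+1)\log B\big)\le2^{O(C)}s^2\binom{s+C}C\log\frac1w .$$

The required bound on $\log\Gamma$ follows from $\binom{s+C}C\le(e(1+s/C))^C$ and $s\le C(1+s/C)$.

**Construction.** Each presented point passes through stages $h=1,\dots,C+2$. We start from $\gamma_0=0$. Stage $h$ turns a $\Gamma_{h-1}$-Lipschitz function $\gamma_{h-1}$ into a $\Gamma_h$-Lipschitz function $\gamma_h$, and we output $\gamma=\gamma_{C+2}$. All these functions are defined on the presented points and vanish at $0$ and $1$.

Consider stage $h$ and write $H=\Gamma_{h-1}$. Divide $[0,1)$ into half-open cells of length $\delta_h$, and call their endpoints in $(0,1)$ *nodes*. When a point is presented, give the next unused number to each node bounding its cell that has no number yet. At most $2^{s+1}$ nodes are numbered.

For $\nu=1,\dots,P$, let $\sigma_\nu$ be the continuous function that is linear on each cell and has the following values:

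- At node number $i$, it equals coordinate $i$ of the $\nu$-th sign vector.
- At $0$, at $1$ and at unnumbered nodes, it equals $0$.

The value of $\sigma_\nu$ at a presented point never changes later. Moreover, $|\sigma_\nu|\le1$ and $\sigma_\nu$ is $2H^3$-Lipschitz.

The stage has $R$ *layers*, one for each pair $(\nu,c)$ with $1\le\nu\le P$ and $1\le c\le C$. Let $f_1=\gamma_{h-1}$ and $\mu_\ell=2H^3B^{\ell-1}$. Layer $\ell$, with pair $(\nu,c)$, plays the avoidance game on $[0,1]$ with parameters $(c,s)$ and

$$T=\{0\},\qquad b=\sigma_\nu f_\ell,\qquad a=H^{-2}B^{-\ell},\qquad\lambda=2\mu_\ell .$$

Given the answer $p$, it sets $f_{\ell+1}=f_\ell+\sigma_\nu p$. Finally, $\gamma_h=f_{R+1}$.

**Property (a).** Along the layers of all stages, each amplitude is at most $1/B$ times the previous one. The layers that follow a layer of amplitude $a$ therefore have total amplitude at most

$$2a/B=a/(2C\Lambda).\tag{8}$$

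Likewise, all amplitudes sum to less than $1$, and those after stage $h$ sum to at most $\Gamma_h^{-2}$.

We check by induction that all the games are legal. Suppose $|f_\ell|\le1$ and $f_\ell$ is $\mu_\ell$-Lipschitz, as is the case for $f_1$. Then $\sigma_\nu f_\ell$ has Lipschitz constant at most $\mu_\ell+2H^3\le2\mu_\ell$, as the game requires.

The function $\sigma_\nu p$, extended by zero at $0$ and $1$, is $(2\Lambda\mu_\ell+2H^3)$-Lipschitz. So $f_{\ell+1}$ has Lipschitz constant at most $4\Lambda\mu_\ell\le\mu_{\ell+1}$. Also $|f_{\ell+1}|\le1$, by the bound on the amplitudes.

Since $\mu_{R+1}\le\Gamma_h$, the function $\gamma_h$ is $\Gamma_h$-Lipschitz. This proves (a), and it also shows that $|\gamma-\gamma_h|\le\Gamma_h^{-2}$.

**Separated points.** Let $y_1,\dots,y_c$ be presented points, with $1\le c\le C$. Suppose they are at distance at least $3\delta_h$ from each other and from $0$ and $1$. We claim that for all signs $\xi_i\in\{-1,1\}$,

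$$\Big|\sum_i\xi_i\gamma(y_i)\Big|\ge2/\Gamma_h.\tag{9}$$

In stage $h$, the cells of these points are bounded by $2c$ distinct nodes. Hence some $\nu$ has $\sigma_\nu(y_i)=\xi_i$ for all $i$. Let $\ell$ be the layer with pair $(\nu,c)$, and let $a$ be its amplitude. Then

$$\sum_i\xi_if_{\ell+1}(y_i)=\sum_i(\sigma_\nu f_\ell+p)(y_i).$$

By (H3), this vector has norm at least $a/\Lambda$. By (8), the later layers change it by at most $a/(2\Lambda)$. Since $a/(2\Lambda)\ge2H^{-2}B^{-R-1}\ge2/\Gamma_h$, the claim follows.

**Property (b).** Let $A$ be a piece as in (b). Its cuts divide $[0,1]$ into at most $C+1$ gaps. The $C+2$ ranges $[3\delta_{h+1},3\delta_h)$, for $h=1,\dots,C+2$, are disjoint. Choose $h$ so that no gap has its length in the $h$-th range.

Group the cuts, together with $0$ and $1$, into maximal clusters joined by gaps shorter than $3\delta_{h+1}$. Different clusters are at least $3\delta_h$ apart. Each cluster has diameter at most $3(C+1)\Gamma_h^{-3}<1$, so $0$ and $1$ lie in different clusters.

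Choose one point of each cluster as its representative, taking $0$ and $1$ for their own clusters. Move every cut to its representative. This preserves the weak order of the cuts and produces a piece $A^*$.

The length changes by at most $6C^2\Gamma_h^{-3}<w$, so $0<|A^*|<1$. Thus $A^*$ has between $1$ and $C$ cuts, and all of them are representatives. Since $\gamma(0)=\gamma(1)=0$, inequality (9) gives $|\gamma(A^*)|\ge2/\Gamma_h$.

Moving one cut changes the value of $\gamma$ there by at most

$$\Gamma_h\cdot3(C+1)\Gamma_h^{-3}+2\Gamma_h^{-2}\le8C\,\Gamma_h^{-2}.$$

Hence $|\gamma(A)-\gamma(A^*)|\le8C^2\Gamma_h^{-2}\le1/\Gamma_h$. We conclude that $|\gamma(A)|\ge1/\Gamma_h\ge1/\Gamma$. $\square$
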